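# From additive integrality gaps to rounding algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a family of integer programs in standard form, with $d$ constraints and $n$ variables, whose additive integrality gap is at most $G$ for every integral right-hand side. We show that an integral solution with additive error $2^{O(n-d)}nG$ can be found in polynomial time. The factor does not depend on the entries of the input. It becomes polynomial in $n$ if closest lattice vectors can be approximated within a polynomial factor. Conversely, a polynomial factor, even for one constraint, would approximate shortest independent lattice vectors within a polynomial factor. For the all-one objective and a constant gap bound there is an asymptotic approximation scheme. However, additive error $\mathrm{LP}^{1-\varepsilon}$ is NP-hard to achieve, even for set partitioning programs whose gap is at most one for every right-hand side.

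**Mathematics Subject Classification** 90C10 · 52C07 · 11H06 · 68Q17 · 68W25

## 1 Introduction

A bound on the integrality gap says that a good integral solution exists. This paper asks whether such a bound, by itself, allows one to find a good solution. We consider the integer program

$$\mathrm{IP}(b)=\min\{c^{\mathrm T}x : Ax=b,\ x\ge 0\text{ integral}\} \tag{1}$$

and its relaxation

$$\mathrm{LP}(b)=\min\{c^{\mathrm T}x : Ax=b,\ x\ge 0\}. \tag{2}$$

The data are integral and given explicitly, and $A$ is a $d\times n$ matrix of rank $d<n$. We assume throughout that $y^{\mathrm T}A\le c^{\mathrm T}$ is solvable, so that neither program is unbounded. An infeasible program has value $+\infty$. The *gap* of $(A,c)$ is

$$g(A,c)=\sup\{\mathrm{IP}(b)-\mathrm{LP}(b) : b\in\mathbb Z^d,\ \mathrm{LP}(b)<\infty\}. \tag{3}$$

One case is classical. If every difference in (3) is smaller than one, then $(A,c)$ has the *integer rounding property* of Baum and Trotter [7]. Work of Chandrasekaran [8] and Orlin [23] shows that (1) is then solvable in polynomial time; see also [27, Theorem 22.15]. The method fixes one variable after another and uses the relaxation to check that nothing has been lost. It does not need to know why the property holds.

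Eisenbrand, Hähnle, Pálvölgyi and Shmonin [12] studied the weaker condition

$$\mathrm{IP}(b)\le\lceil \mathrm{LP}(b)\rceil+\gamma\qquad\text{for all } b\in\mathbb Z^d\text{ with }\mathrm{LP}(b)<\infty, \tag{4}$$

where $\gamma$ is a non-negative integer. It follows from $g(A,c)\le\gamma$ and implies $g(A,c)\le\gamma+1$. Their motivation was the role of gaps in approximation algorithms. They proved that testing (4) is NP-hard for $d=\gamma=1$, and polynomial for the all-one objective when $d$ and $\gamma$ are fixed.

Their results leave open what can be computed once (4) is known to hold. The classical method can now lose $\gamma$ in every step, and if $A$ has entries of both signs it need not terminate.

### 1.1 Contribution of this paper

We prove the following results. In the algorithmic statements, $b$ is any integral vector for which (2) is feasible.

(a) If $g(A,c)$ is finite, then an integral solution of value at most
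$$\mathrm{LP}(b)+2^{O(n-d)}\,n\cdot g(A,c)$$
can be found in polynomial time. Both $n$ and $d$ are part of the input. With an oracle that approximates closest lattice vectors within a factor $\rho$, the error is $O(n^{7/2}\rho^2)\,g(A,c)$ (Theorem 1 and Corollary 1).

(b) Lattice problems cannot be avoided. A polynomial time algorithm with error $\sigma(n)G$ on all inputs with $d=1$ and $g(A,c)\le G$ would approximate the shortest independent vectors problem in dimension $r$ within $O(r^{3/2}\sigma(2r+2))$ (Theorem 3).

(c) For some $p(n)=O(n^2\log^2 n)$, every pair with $g(A,c)>p(n)G$ has a polynomial size proof that $g(A,c)>G$ (Theorem 2).

(d) For the all-one objective and fixed $\gamma$ and $\varepsilon>0$, condition (4) yields a solution of value at most $(1+\varepsilon)\lceil\mathrm{LP}(b)\rceil+\gamma$ in polynomial time (Theorem 4). Unless $\mathrm P=\mathrm{NP}$, the error cannot be reduced to $\mathrm{LP}(b)^{1-\varepsilon}$, even for $0/1$ matrices with gap at most one (Theorem 5).

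By (a), every gap bound that holds for all right-hand sides is constructive, up to a factor that depends only on the size of the matrix. By (a) and (b), making this factor polynomial lies between two standard lattice problems with polynomial approximation factors. We do not prove equivalence with either one.

Result (d) shows that the classical algorithm stops at a sharp threshold. If $\mathrm{IP}(b)<\mathrm{LP}(b)+1$ for all $b$, one can find an optimal solution. If only $\mathrm{IP}(b)\le\mathrm{LP}(b)+1$ is known, a nearly linear error is unavoidable unless $\mathrm P=\mathrm{NP}$. This hardness uses equality constraints, and we do not claim it for covering programs.

The proof of (a) has two steps. We first commit to a large reserve of some columns, chosen so that every other column becomes too expensive to use again. We then run Lenstra's recursion on a polytope in which the reserve may be spent. The gap bound forces all nearly optimal fractional solutions that leave the reserve untouched to lie close to a single lattice hyperplane. The recursion therefore never branches. Result (c) follows by recording a run that fails.

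For the hardness in (d) we build a program whose only obstructions to integrality are parity conditions. Each violated condition can open, at cost one, its own tree of independent set problems. A large independent set lets one tree repair all the other violations.

### 1.2 Related work

Hoşten and Sturmfels [18] and Eisenbrand and Shmonin [13] compute the largest gap over the integer feasible right-hand sides when the number of variables is fixed. In that setting (1) is itself polynomial [21]. In variable dimension, even the finiteness of $g(A,c)$ is coNP-complete to decide, by Pap's theorem on Hilbert bases [24]. The algorithm in (a) thus competes with a quantity that cannot be approximated in polynomial time unless $\mathrm P=\mathrm{NP}$.

Aliev and Henk [3] and Aggarwal, Joux, Santha and Węgrzycki [1] find feasible solutions when $b$ lies deep inside a cone generated by columns of $A$. The required depth depends on the entries or subdeterminants of $A$. Approximate integer programming [10] finds an integral point in a dilation of the feasible region. Our solutions satisfy the constraints exactly, and $b$ may lie on the boundary of the cone.

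Bansal's algorithm for hereditary discrepancy [6] is another instance in which a bound for a whole family of problems becomes constructive. Feige and Jozeph [14] study the general difference between estimating an optimum and finding a good solution. Del Pia [11] proves lattice hardness under a different promise, namely Chvátal rank one.

The link between knapsack or group problems and covering radii, which underlies (b), appears in work of Kannan [19] and Aliev [2]. Setting aside a reserve to absorb rounding errors is also a known device; see for example [9]. What is new in (a) is the choice of the reserve and the argument that eliminates branching.

### 1.3 Some basic definitions and notation

We write $\mathbf 1$ for the all-one vector, $e_j$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $\Delta$ for the largest absolute value of an entry of $A$.

Let $x$ be optimal for (2) and put $b'=A(x-\lfloor x\rfloor)$. Then

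$$\mathrm{LP}(b)=c^{\mathrm T}\lfloor x\rfloor+\mathrm{LP}(b'),\qquad \mathrm{IP}(b)\le c^{\mathrm T}\lfloor x\rfloor+\mathrm{IP}(b'). \tag{5}$$

Hence the supremum in (3) is attained at some $b$ with $\|b\|_\infty\le n\Delta$. In particular, a finite gap is a rational number of polynomial encoding length.

For a lattice $\Lambda$ of rank $r$, we denote the dual lattice by $\Lambda^*$, the covering radius by $\mu(\Lambda)$, and the successive minima by $\lambda_1(\Lambda),\dots,\lambda_r(\Lambda)$. A *$\rho$-closest vector oracle* takes a rational lattice and a rational target. It returns a lattice vector whose distance from the target is at most $\rho$ times the minimum. To approximate the *shortest independent vectors problem* within $\rho$ is to find $r$ linearly independent lattice vectors of length at most $\rho\lambda_r(\Lambda)$.

## 2 Roundings and reserves

In this section we fix $A$, $c$, an integral $b$ with $\mathrm{LP}(b)<\infty$, and a rational $G>0$. We put $\theta=2G$. The hypothesis $g(A,c)\le G$ is stated wherever it is needed.

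The first lemma turns the gap bound into a local statement. It also perturbs the objective so that we can work with polytopes.

**Lemma 1** *One can compute in polynomial time a rational vector $\hat c\ge c$ with the following properties.*

1. *The set $\{x\ge0: Ax=b,\ \hat c^{\mathrm T}x\le\tau\}$ is bounded for every $\tau$.*
2. *$\min\{\hat c^{\mathrm T}x: Ax=b,\ x\ge 0\}\le \mathrm{LP}(b)+G$.*
3. *If $g(A,c)\le G$, then for every $x\ge0$ with $Ax=b$ there is an integral $x'$ with*
$$Ax'=b,\qquad x'\ge\lfloor x\rfloor,\qquad \hat c^{\mathrm T}x'\le\hat c^{\mathrm T}x+\theta. \tag{6}$$

*Proof* Consider the programs (1) and (2) whose right-hand side is $b$ or has maximum norm at most $n\Delta$. Standard bounds [27, Chaps. 10 and 17] give a positive integer $M$, computable in polynomial time, such that each feasible one has an optimal solution with coordinate sum at most $M$. Put $\hat c=c+(G/M)\mathbf 1$.

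Every nonzero $v\ge 0$ with $Av=0$ has $c^{\mathrm T}v\ge0$, and so $\hat c^{\mathrm T}v>0$. This gives property 1. Property 2 follows from the choice of $M$.

For property 3, let $u=x-\lfloor x\rfloor$. The vector $Au$ is integral and has maximum norm at most $n\Delta$. Hence there is an integral $u'\ge0$ with $Au'=Au$, $c^{\mathrm T}u'\le c^{\mathrm T}u+G$ and $\mathbf 1^{\mathrm T}u'\le M$. Then $\hat c^{\mathrm T}u'\le\hat c^{\mathrm T}u+2G$, and we take $x'=\lfloor x\rfloor+u'$. □

We call an integral $x'$ satisfying (6) a *rounding* of $x$. No coordinate of a rounding is smaller than that of $x$ by more than one, although it may be much larger.

For $z\ge0$ define

$$\varphi(z)=\min\{\hat c^{\mathrm T}x : Ax=b,\ x\ge z\}.$$

This function is non-decreasing in each coordinate and may take the value $+\infty$. The next lemma constructs the reserve. The number $B$ in it may be exponentially large.

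**Lemma 2** *Given a positive integer $B$ in binary, one can compute in polynomial time an integral $z\in[0,B]^n$ such that*

$$\varphi(z)\le\varphi(0)+4\theta n(B+1) \tag{7}$$

*and*

$$\varphi(z+e_j)>\varphi(z)+2\theta\qquad\text{whenever } z_j<B. \tag{8}$$

*Proof* Let $\Phi(z)=\varphi(z)-4\theta\,\mathbf 1^{\mathrm T}z$. A minimizer $z^*$ of $\Phi$ over the real box $[0,B]^n$ is found by solving one linear program in the variables $(x,z)$. Start with $z=\lfloor z^*\rfloor$. Monotonicity of $\varphi$ and $\Phi(z^*)\le\Phi(0)$ give

$$\varphi(z)\le\varphi(z^*)\le\varphi(0)+4\theta nB,\qquad \Phi(z)\le\Phi(z^*)+4\theta n.$$

While some index $j$ violates (8), increase $z_j$ by one. Each such step lowers $\Phi$ by at least $2\theta$, so there are at most $2n$ steps. Each raises $\varphi$ by at most $2\theta$, which proves (7). □

Fix $B$ and $z$ as in Lemma 2, and let $J=\{j: z_j=B\}$. Define

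$$\begin{aligned}
H_0&=\{x\in\mathbb R^n: Ax=b,\ x_j=z_j\text{ for all } j\notin J\},\\
Q&=\{x\in H_0: x\ge z,\ \hat c^{\mathrm T}x\le\varphi(z)+\theta\},\\
R&=\{x\in H_0: x\ge 0,\ \hat c^{\mathrm T}x\le\varphi(z)+(B+1)\theta\}.
\end{aligned}$$

Then $Q\subseteq R$, and both sets are polytopes. By Lemma 1 and (7), every $x\in R$ satisfies

$$c^{\mathrm T}x\le \mathrm{LP}(b)+\bigl(1+2(4n+1)(B+1)\bigr)G. \tag{9}$$

It therefore suffices to find an integral point of $R$. Call an affine subspace $H\subseteq H_0$ *safe* if it contains an integral point of $Q$ and contains every rounding of every point of $Q\cap H$. The following lemma is the central step.

**Lemma 3** *Suppose that $g(A,c)\le G$.*

1. *The space $H_0$ is safe.*
2. *Let $H$ be safe. Let $f$ be an affine function on $H$ that is integral on $H\cap\mathbb Z^n$ and satisfies*
$$\max_{R\cap H}f-\min_{R\cap H}f<B/2.$$
*Let $\bar x$ be any point of $Q\cap H$, and let $\beta$ be an integer nearest to $f(\bar x)$. Then $H'=\{x\in H: f(x)=\beta\}$ is safe.*

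*Proof* Let $x'\ge z$ be integral with $Ax'=b$ and $\hat c^{\mathrm T}x'\le\varphi(z)+2\theta$. If $x'_j>z_j$ for some $j\notin J$, then $\varphi(z+e_j)\le\varphi(z)+2\theta$, contrary to (8). Hence $x'\in H_0$.

Since $z$ is integral, this observation applies to every rounding of a point of $Q$. It also applies to a rounding of a point attaining $\varphi(z)$. Such a rounding exists by Lemma 1 and costs at most $\varphi(z)+\theta$, so it is an integral point of $Q$. This proves the first statement.

For the second, let $x\in Q\cap H$ and let $x'$ be any rounding of $x$. Then $x'\in H$, and so the point

$$x''=x+B(x'-x)$$

lies in $H$. For $j\in J$ we have $x_j\ge B$ and $x'_j-x_j\ge-1$, whence $x''_j\ge0$. For $j\notin J$ we have $x''_j=z_j\ge0$. Moreover,

$$\hat c^{\mathrm T}x''\le\hat c^{\mathrm T}x+B\theta\le\varphi(z)+(B+1)\theta.$$

Thus both $x$ and $x''$ lie in $R\cap H$. Since $f(x'')-f(x)=B\,(f(x')-f(x))$, we obtain

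$$|f(x')-f(x)|<\tfrac12. \tag{10}$$

Every point of $Q\cap H$ has a rounding, and $f$ is integral there. By (10), the function $f$ takes no value in $\frac12+\mathbb Z$ on $Q\cap H$. This set is convex, so

$$f(Q\cap H)\subseteq\left(\beta-\tfrac12,\ \beta+\tfrac12\right).$$

In particular, every integral point of $Q\cap H$ lies in $H'$. Using (10) again, every rounding $x'$ of a point of $Q\cap H$ has $f(x')=\beta$. Hence $H'$ is safe. □

## 3 The rounding algorithm

To apply Lemma 3 we need the basic step of Lenstra's algorithm [21]. We include a proof in order to record its dependence on the oracle.

**Lemma 4** *Let $P\subseteq\mathbb R^r$ be a full-dimensional polytope given by rational inequalities. In polynomial time, using a $\rho$-closest vector oracle for lattices of rank $r$, one can find either an integral point of $P$ or a nonzero $w\in\mathbb Z^r$ with*

$$\max_{u\in P}w^{\mathrm T}u-\min_{u\in P}w^{\mathrm T}u\le 4r^{5/2}\rho^2.$$

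*Proof* Ellipsoidal rounding [16, Sect. 4.6] yields in polynomial time a rational point $m$ and a nonsingular rational matrix $T$ with

$$\{u:\|T(u-m)\|\le1\}\subseteq P\subseteq\{u:\|T(u-m)\|\le4r^{3/2}\}.$$

The ratio in [16] is $(r+1)\sqrt r$, and we have allowed a factor two to make $T$ rational.

Call the oracle for the lattice $\Lambda=T\mathbb Z^r$ and the target $Tm$. If its answer is within distance one of the target, we obtain an integral point of $P$.

Otherwise $\mu(\Lambda)>1/\rho$. Banaszczyk's inequality $\mu(\Lambda)\lambda_1(\Lambda^*)\le r/2$ [5] then gives $\lambda_1(\Lambda^*)<r\rho/2$. A $\rho$-closest vector oracle approximates shortest nonzero vectors in the same rank within the same factor [15]. We can therefore find a nonzero $v\in\Lambda^*$ with $\|v\|\le r\rho^2/2$. The vector $w=T^{\mathrm T}v$ is integral, and the width of $P$ along $w$ is at most $8r^{3/2}\|v\|$. □

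**Theorem 1** *Let $k=n-d$ and $1\le\rho\le2^{k/2}$. There is a polynomial time algorithm, using a $\rho$-closest vector oracle for lattices of rank at most $k$, with the following property. Given $A$, $c$, an integral $b$ with $\mathrm{LP}(b)<\infty$, and a rational $G>0$ with $g(A,c)\le G$, it finds a feasible solution of (1) of value at most*

$$\mathrm{LP}(b)+O(nk^{5/2}\rho^2)\,G.$$

*Proof* Choose an integer $F$ with $4k^{5/2}\rho^2\le F=O(k^{5/2}\rho^2)$, and put $B=2F+1$. Compute $\hat c$, $z$, $H_0$, $Q$ and $R$ as in Sect. 2. Starting with $H=H_0$, repeat the following steps.

1. If $H\cap\mathbb Z^n=\emptyset$ or $Q\cap H=\emptyset$, report failure and stop.
2. If $H$ is a single point, output it and stop.
3. Identify $H\cap\mathbb Z^n$ with $\mathbb Z^{\dim H}$ and apply Lemma 4 to $R\cap H$. If this gives an integral point, output it and stop. Otherwise it gives a non-constant affine function $f$ on $H$, integral on $H\cap\mathbb Z^n$, whose range on $R\cap H$ has length at most $F$.
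4. Compute a point $\bar x\in Q\cap H$ and an integer $\beta$ nearest to $f(\bar x)$. Replace $H$ by $\{x\in H:f(x)=\beta\}$.

Step 3 requires $R\cap H$ to be full-dimensional in $H$. To check this, put $\delta=\theta/(\theta+\|\hat c\|)\le1$. A move of length at most $\delta$ within $H$, starting from a point of $Q\cap H$, keeps the coordinates in $J$ non-negative and leaves the others unchanged. It raises the cost by at most $\theta$. Hence $R\cap H$ contains a ball of radius $\delta$ in $H$.

Step 4 lowers the dimension, so it is executed at most $k$ times. If $g(A,c)\le G$, then Lemma 3 shows that $H$ is always safe, and no failure occurs. The output is then an integral point of $R$, and (9) bounds its value.

It remains to bound the encoding lengths, since the number of rounds is not constant. The following argument does not use the gap hypothesis.

Let $V$ be the direction space of $H$, and let $\Lambda=V\cap\mathbb Z^n$. The gradient $u\in V$ of the function $f$ in step 3 is a nonzero vector of $\Lambda^*$. The ball of radius $\delta$ shows that $\|u\|\le F/(2\delta)$. The next lattice is $\Lambda\cap u^\perp$, and

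$$\det(\Lambda\cap u^\perp)\le\|u\|\det\Lambda\le\frac{F}{2\delta}\det\Lambda.$$

Thus $\log\det\Lambda$ is bounded by one polynomial in the input length throughout the run.

In each round, compute an LLL-reduced basis of $\Lambda$ [20]. Its vectors have length at least one, and the product of their lengths is at most $2^{k^2}\det\Lambda$. They therefore have polynomial encoding length. The space $H$ meets the fixed polytope $R$, so reducing an integral point of $H$ modulo this basis gives a base point of polynomial encoding length. With this representation of $H$, each step takes polynomial time, using linear programming and Hermite normal forms. □

**Corollary 1** *There is a deterministic polynomial time algorithm that, given $A$, $c$ and an integral $b$ such that $g(A,c)$ and $\mathrm{LP}(b)$ are finite, finds a feasible solution of (1) of value at most*

$$\mathrm{LP}(b)+O(nk^{5/2}2^k)\,g(A,c),\qquad k=n-d.$$

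*With the oracle of Theorem 1, the factor $2^k$ can be replaced by $\rho^2$.*

*Proof* Babai's algorithm [4] implements the oracle with $\rho=2^{k/2}$. For every $G>0$, the procedure above either fails or returns a feasible solution, in polynomial time.

Run it for all $G=2^i$ with $|i|$ at most a suitable polynomial in the input length, and keep the best solution. If $g(A,c)>0$, then by Sect. 1.3 one of these values lies between $g(A,c)$ and $2g(A,c)$. If $g(A,c)=0$, then $\mathrm{LP}(b)$ is an integer. The smallest value of $G$ makes the error in (9) less than one, and hence zero. □

A failure of the procedure proves that $g(A,c)>G$, regardless of how the functions $f$ were found. This yields certificates for large gaps.

**Theorem 2** *There are a function $p(n)=O(n^2\log^2 n)$ and a polynomial time verifier with the following properties, for all $A$, $c$ and rational $G>0$. If $g(A,c)>p(n)G$, it accepts some certificate of polynomial size. If $g(A,c)\le G$, it accepts no certificate.*

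*Proof* Reis and Rothvoss [26] proved that a convex body in $\mathbb R^r$ without integral points has width $O(r\log^2(2r))$ along some nonzero integral vector. Let $F=O(n\log^2n)$ be an integer that bounds this width for all $r\le n$. Put $B=2F+1$ and $p(n)=1+2(4n+1)(B+1)$.

A certificate consists of an integral $b$ with $\mathrm{LP}(b)<\infty$ and a list of integral directions. The verifier runs the procedure of Theorem 1, but in step 3 it takes the next direction from the list. It checks that the direction is nonzero and, by linear programming, that the width is at most $F$. It accepts only if all checks succeed and step 1 reports failure. By Lemma 3 this cannot happen when $g(A,c)\le G$.

Suppose that $g(A,c)>p(n)G$. Choose $b$ attaining the gap with $\|b\|_\infty\le n\Delta$. By (9), the polytope $R$ has no integral point. A suitable direction therefore exists whenever step 3 is reached, and step 2 never produces an output. The run must end in failure. The estimates in the proof of Theorem 1 show that the directions have polynomial size. □

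## 4 Hardness of rounding with one constraint

We now show that a substantially better factor in Corollary 1 would give better lattice algorithms. The proof combines two known ideas. One is the approximation of a lattice by a lattice with cyclic quotient, due to Paz and Schnorr [25]. The other is the usual comparison of the covering radius with the last successive minimum [22, Chap. 7].

**Theorem 3** *Let $\sigma(n)$ be a positive integer computable in time polynomial in $n$. Suppose that a polynomial time algorithm, given $A$, $c$, $b$ and $G$ with $d=1$, $c\in\{0,1\}^n$, $\mathrm{LP}(b)<\infty$ and $g(A,c)\le G$, finds a feasible solution of (1) of value at most $\mathrm{LP}(b)+\sigma(n)G$. Then the shortest independent vectors problem for full-rank lattices in $\mathbb Z^r$ can be approximated within $O(r^{3/2}\sigma(2r+2))$ in polynomial time.*

*Proof* Using the Hermite normal form, write the input lattice as $T\mathbb Z^r$ with $T$ upper triangular. Let $S$ have ones directly below the diagonal and zeros elsewhere. Choose an integer $M$ of polynomial size that is at least twice the operator norm of $T^{-1}$, and put $T'=MT+S$. Then

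$$\tfrac12M\|Tv\|\le\|T'v\|\le\tfrac32M\|Tv\|\qquad\text{for all }v\in\mathbb R^r.$$

At the loss of a factor three, it suffices to treat $\Lambda=T'\mathbb Z^r$.

For $j<r$, column $j$ of $T'$ is $e_{j+1}$ plus an integral combination of $e_1,\dots,e_j$. Hence $\mathbb Z^r/\Lambda$ is cyclic of order $D=|\det T'|$ and is generated by $e_1$. These columns successively give integers $0\le a_j<D$ with $e_j\equiv a_je_1 \pmod\Lambda$. Consequently

$$\Lambda=\{v\in\mathbb Z^r: a^{\mathrm T}v\equiv0\pmod D\}.$$

Consider

$$A=(a^{\mathrm T},\ -a^{\mathrm T},\ D,\ -D),\qquad c^{\mathrm T}=(\mathbf 1^{\mathrm T},\ \mathbf 1^{\mathrm T},\ 0,\ 0).$$

Here $\mathrm{LP}(b)=0$ for every $b$. If $t\in\mathbb Z^r$ and $b\equiv a^{\mathrm T}t\pmod D$, then $\mathrm{IP}(b)$ is the $\ell_1$-distance from $t$ to $\Lambda$. A solution whose first two blocks are $x^+$ and $x^-$ gives the lattice vector $t-x^++x^-$. Every $b$ arises in this way. With $\lambda=\lambda_r(\Lambda)$, the standard bound $\mu(\Lambda)\le\sqrt r\lambda/2$ yields

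$$g(A,c)\le\sqrt r\,\mu(\Lambda)\le r\lambda/2.$$

Suppose that $G$ is a power of two with $r\lambda\le G<2r\lambda$, and put $\ell=\sigma(2r+2)G$. The assumed algorithm finds a lattice vector within Euclidean distance $\ell$ of any integral target.

Let $W\ne\mathbb R^r$ be the span of the vectors found so far. Some $e_i$ has distance at least $1/\sqrt r$ from $W$. The target $\lceil2\sqrt r\,\ell\rceil e_i$ has distance at least $2\ell$ from $W$. The lattice vector found for it thus lies outside $W$, and it has length $O(\sqrt r\,\ell)$. After $r$ steps we have the required vectors.

Finally, we try all polynomially many candidates for $G$. We stop any call that exceeds the time bound of the algorithm, and keep the best valid answer. □

The negative entries in this reduction matter. Without them, a greedy method achieves a factor that is polynomial in the input length.

**Proposition 1** *Let $A$ be non-negative with no zero column. Given a rational $G\ge g(A,c)$ and an integral $b$ with $\mathrm{LP}(b)<\infty$, one can find in polynomial time a feasible solution of (1) of value at most $\mathrm{LP}(b)+(1+n\ln(d^2\Delta))G$.*

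*Proof* Define $\varphi$ as in Sect. 2, with $c$ in place of $\hat c$. Start with $z=\lfloor x\rfloor$ for a basic optimal solution $x$ of (2). Then $\varphi(z)=\mathrm{LP}(b)$ and $\|b-Az\|_1\le d^2\Delta$.

While $Az\ne b$, compute for each $j$ the largest integer $m_j\ge 0$ with $\varphi(z+m_je_j)\le\varphi(z)+G$. Choose $j$ maximizing $m_j\|Ae_j\|_1$, and add $m_je_j$ to $z$.

Let $u$ be an optimal integral solution for the right-hand side $b-Az$. Then $c^{\mathrm T}(z+u)\le\varphi(z)+G$, so $m_j\ge u_j$ for all $j$. Also $\sum_ju_j\|Ae_j\|_1=\|b-Az\|_1$. Each step therefore multiplies $\|b-Az\|_1$ by at most $1-1/n$. After at most $1+n\ln(d^2\Delta)$ steps we have $Az=b$ and $c^{\mathrm T}z=\varphi(z)$. □

## 5 Rounding with the all-one objective

For $c=\mathbf 1$, the loss of the classical method can be spread over several columns at a time.

**Theorem 4** *Suppose that $(A,\mathbf 1)$ satisfies (4), and let $t>\gamma$ be an integer. For every integral $b$ with $\mathrm{LP}(b)<\infty$, a feasible solution of (1) of value at most*

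$$\lceil\mathrm{LP}(b)\rceil+\gamma\left\lceil\frac{\min\{d,\lceil\mathrm{LP}(b)\rceil\}}{t-\gamma}\right\rceil$$

*can be found in time $(n+1)^t$ times a polynomial in $t$ and the input length.*

*Proof* We maintain an integral $z\ge0$, the residual $b'=b-Az$, and $m=\lceil\mathrm{LP}(b')\rceil$. Start with $z=\lfloor x\rfloor$ for a basic optimal solution $x$. By (5), initially $\mathbf 1^{\mathrm T}z+m=\lceil\mathrm{LP}(b)\rceil$ and $m=m_0\le\min\{d,\lceil\mathrm{LP}(b)\rceil\}$. Note that $m=0$ exactly when $b'=0$.

While $b'\neq0$, do the following. If $b'$ is a sum of at most $t$ columns, add a shortest such representation to $z$ and stop. It uses at most $m+\gamma$ columns.

Otherwise $t<\mathrm{IP}(b')\le m+\gamma$. Removing $t$ columns of an optimal integral solution, counted with multiplicity, leaves a residual of LP value at most $m+\gamma-t$. Find some $t$ columns with this property by enumeration, and add them to $z$.

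Each round raises $\mathbf 1^{\mathrm T}z+m$ by at most $\gamma$. Each round except the last lowers $m$ by at least $t-\gamma$ and leaves $m\ge1$. Hence there are at most $\lceil m_0/(t-\gamma)\rceil$ rounds. □

For $\gamma\ge1$, the choice $t=\gamma+\lceil\gamma/\varepsilon\rceil$ gives the bound stated in (d). The next theorem shows that the error cannot be reduced to a smaller power of the optimum.

**Theorem 5** *Fix $0<\varepsilon<1$. Given a $0/1$ matrix $A$ of full row rank, with objective $c=\mathbf 1$ and $\mathrm{LP}(\mathbf 1)<\infty$, it is NP-hard to distinguish the following cases:*

1. *$g(A,\mathbf 1)\le1$;*
2. *$\mathrm{IP}(\mathbf 1)>\mathrm{LP}(\mathbf 1)+\mathrm{LP}(\mathbf 1)^{1-\varepsilon}$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves additive error $\mathrm{LP}(\mathbf 1)^{1-\varepsilon}$ on all set partitioning programs with $g(A,\mathbf 1)\le 1$.*

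We use the theorem of Håstad [17], in the deterministic form due to Zuckerman [28]. For each fixed $0<\eta<1/2$, it is NP-hard to distinguish graphs on $N$ vertices with independence number $\alpha\ge N^{1-\eta}$ from those with $\alpha\le N^\eta$. We first build a program with entries $0,\pm1$ and costs $0,1$, and then convert it.

Let $(V,E)$ be a graph on $N$ vertices, and let $\mathcal E$ consist of its edges and all singletons $\{v\}$ with $v\in V$. Let $q\ge2$ and $h\ge1$ be integers, and put $K=q^h$.

Take $K$ complete $N$-ary trees of depth $h$, numbered $1,\dots,K$. A non-leaf node $\nu$ has one child $\nu v$ for each $v\in V$. The program has the following non-negative variables.

- The root $\nu$ of tree $i$ has a single variable $x_{\nu,i}$. Every other node $\nu$ of tree $i$ has a variable $x_{\nu,j}$ for each $j\in\{1,\dots,K\}\setminus\{i\}$.
- For each $j\in\{1,\dots,K\}$ there are variables $y_{j,1},y_{j,2},y_{j,3}$.
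- For each non-leaf $\nu$ and each $e\in\mathcal E$ there is a variable $s_{\nu,e}$.

We abbreviate $X_\nu=\sum_jx_{\nu,j}$ and $T_j=\sum_\nu x_{\nu,j}$, where the sums run over the variables that exist. The constraints are

$$\sum_{p'\ne p}y_{j,p'}+T_j=b_{j,p}\qquad(1\le j\le K,\ p=1,2,3), \tag{11}$$

$$s_{\nu,e}+\sum_{v\in e}X_{\nu v}-X_\nu=b_{\nu,e}\qquad(\nu\text{ not a leaf},\ e\in\mathcal E). \tag{12}$$

The objective is $\omega(x)=\sum_{\nu\text{ root}}X_\nu$. The columns of $y$ and $s$ form a nonsingular matrix, so the system has full row rank.

**Lemma 5** *If $\alpha\ge q$, then the system (11), (12) with objective $\omega$ has gap at most one.*

*Proof* Let $b$ be any integral right-hand side, and let $(x,y,s)$ be a real feasible solution. We construct an integral solution of value at most $\omega(x)+1$.

We first extract integral data from (11). The differences $y_{j,p}-y_{j,p'}$ are integers. Thus, with $\bar y_j=\min_py_{j,p}$, the numbers $\xi_{j,p}=y_{j,p}-\bar y_j$ are non-negative integers. For every $p$,

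$$u_j:=2\bar y_j+T_j=b_{j,p}-\sum_{p'\ne p}\xi_{j,p'}.$$

So $u_j$ is an integer, and $u_j\ge T_j$.

Next define integers $X^0_\nu$ from the leaves upwards. Put $X^0_\nu=0$ at a leaf, and otherwise

$$X^0_\nu=\max\Bigl\{0,\ \max_{e\in\mathcal E}\Bigl(\sum_{v\in e}X^0_{\nu v}-b_{\nu,e}\Bigr)\Bigr\}.$$

Induction and (12) give $X^0_\nu\le X_\nu$ for all $\nu$. Hence the transportation system

$$\sum_jx^0_{\nu,j}=X^0_\nu,\qquad\sum_\nu x^0_{\nu,j}\le u_j,\qquad x^0\ge0$$

has a real solution, obtained by scaling down the variables $x_{\nu,j}$ at each node. By total unimodularity it has an integral solution $x^0$. We have $\omega(x^0)\le\omega(x)$, and the values of $s$ that (12) determines from $x^0$ are non-negative.

Only parities remain to be repaired. Let $U$ be the set of indices $j$ for which $u_j-\sum_\nu x^0_{\nu,j}$ is odd. If $U$ is empty, put $x^1=x^0$.

Otherwise choose $i\in U$ and an independent set $I$ of size $q$. The nodes of tree $i$ that are reached from its root using only vertices of $I$ form a subtree with at least $q^h\ge|U|$ nodes. Inside it choose a subtree $W$ that contains the root and has exactly $|U|$ nodes. Take a bijection $\pi:W\to U$ that sends the root to $i$. All the variables $x_{\nu,\pi(\nu)}$ exist. Obtain $x^1$ from $x^0$ by increasing each of them by one.

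Since $I$ is independent, each sum $\sum_{v\in e}X_{\nu v}$ increases by at most one. If it increases, then $\nu\in W$, so $X_\nu$ increases as well. Thus (12) still determines non-negative integral values of $s$.

In both cases, all the numbers $u_j-\sum_\nu x^1_{\nu,j}$ are non-negative and even. The integers

$$y^1_{j,p}=\xi_{j,p}+\tfrac12\Bigl(u_j-\sum_\nu x^1_{\nu,j}\Bigr)$$

then satisfy (11). At most one root variable was increased, so $\omega(x^1)\le\omega(x)+1$. □

Let $b^*$ be the right-hand side that equals one in (11) and zero in (12).

**Lemma 6** *For $b^*$ and the objective $\omega$, the linear optimum is zero and the integer optimum is at least $K/((h+1)\alpha^h)$.*

*Proof* Setting all $y_{j,p}=1/2$ and all other variables to zero gives a real solution of value zero.

In an integral solution, (11) forces $y_{j,1}=y_{j,2}=y_{j,3}$, and then $T_j=1$. Therefore $\sum_\nu X_\nu=K$, and $X_\nu\le1$ at each root. The singleton rows of (12) give $X_{\nu v}\le X_\nu$. So every $X_\nu$ is zero or one, and the nodes of value one form $\omega(x)$ rooted subtrees.

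By the edge rows, the children of a node in such a subtree correspond to an independent set. Each subtree thus has at most $1+\alpha+\dots+\alpha^h\le(h+1)\alpha^h$ nodes. □

The last lemma removes positive costs.

**Lemma 7** *Let $A$ be a $0/1$ matrix of full row rank with no zero column, and let $c$ be a positive integral vector. In time polynomial in $\mathbf 1^{\mathrm T}c$ one can construct a $0/1$ matrix $\tilde A$ of full row rank with $g(\tilde A,\mathbf 1)\le g(A,c)$. For the all-one right-hand sides, the two pairs have the same linear optimum and the same integer optimum.*

*Proof* For each column $j$, choose a row of $A$ with a one in that column. For $\ell=1,\dots,c_j-1$, introduce a variable $x_{j\ell}$ and a copy of the chosen row in which $x_j$ is replaced by $x_{j\ell}$. The resulting $0/1$ matrix $\tilde A$ has full row rank.

Take an integral right-hand side whose part in the old rows is $b$. Subtracting each chosen row from its copies gives $x_{j\ell}=x_j+\beta_{j\ell}$ with integers $\beta_{j\ell}$. Non-negativity of all variables becomes $x\ge l$ for an integral $l\ge0$. The sum of all variables becomes $c^{\mathrm T}x+\sum\beta_{j\ell}$.

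After translation by $l$, both the linear and the integer program are those of $(A,c)$ for $b-Al$, with the same constant added to the objective. For the all-one right-hand side, every $\beta_{j\ell}$ is zero. □

*Proof of Theorem 5* Put $\eta=\varepsilon/4$, $h=\lceil6/\varepsilon\rceil$ and $q=\lceil N^{1-\eta}\rceil$. We may assume that $\varepsilon$ is rational and that $N>3(h+1)$. Since $h$ is constant, the system (11), (12) has polynomial size.

We first make the costs positive. Let $m=|\mathcal E|\le N^2$. Add to $\omega$ all left-hand sides of (12), and $m$ times all left-hand sides of (11). For each right-hand side this changes the objective by a constant, so all differences $\mathrm{IP}(b)-\mathrm{LP}(b)$ are preserved. Each $s$-variable now costs $1$, each $y$-variable costs $2m$, and each $x$-variable costs between $2m$ and $4m$. The linear optimum for $b^*$ becomes $3mK$.

Next we make the matrix $0/1$. Process tree $i$ from the root downwards. To each row $(\nu,e)$ of its root, add row $(i,1)$ of (11). To each row $(\nu v,e)$ of another node, add the already modified row $(\nu,\{v\})$. In each case the negative term cancels. By induction, the modified row $(\nu,e)$ has coefficient one on the following variables and zero on all others:

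- $s_{\nu,e}$, and one $s$-variable of each proper ancestor of $\nu$;
- the variables $x_{\nu v,j}$ with $v\in e$;
- $y_{i,2}$, $y_{i,3}$, and the variables $x_{\nu',i}$ with $\nu'$ outside tree $i$.

These row operations are unimodular, so they preserve the gap and the rank and create no zero column. They map $b^*$ to $\mathbf 1$. Now apply Lemma 7, and call the resulting matrix $A$.

If $\alpha\ge N^{1-\eta}$, then $\alpha\ge q$, and Lemma 5 gives $g(A,\mathbf 1)\le1$.

Suppose instead that $\alpha\le N^\eta$. We have $\mathrm{LP}(\mathbf 1)=3mK\le3N^{h+2}$, and the choice of $h$ ensures $(1-2\eta)h\ge(1-\varepsilon)(h+2)+1$. Lemma 6 therefore gives

$$\mathrm{IP}(\mathbf 1)-\mathrm{LP}(\mathbf 1)\ \ge\ \frac{N^{(1-2\eta)h}}{h+1}\ >\ 3N^{(1-\varepsilon)(h+2)}\ \ge\ \mathrm{LP}(\mathbf 1)^{1-\varepsilon}.$$

Finally, an algorithm as in the last sentence of the theorem would distinguish the two cases: run it for its time bound and check its output. □

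For fixed $\varepsilon$, the number of columns in this reduction is polynomial in $N$. So there is a constant $\kappa>0$ for which it is NP-hard to distinguish $g(A,\mathbf 1)\le1$ from $g(A,\mathbf 1)>n^\kappa$. Unless $\mathrm{NP}=\mathrm{coNP}$, the factor $p(n)$ in Theorem 2 therefore cannot be lowered to $n^{o(1)}$, even for $0/1$ matrices and the all-one objective.
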